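\documentclass[fleqn,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\s}{\mathbf s}
\newcommand{\bh}{\hat\beta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tot}{sum}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{From the replicated Kac--Rice action to Parisi's ground state:\\ a short proof without supersymmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Kent-Dobias and Kurchan gave a replica formula for the complexity of mixed
  spherical spin glasses and showed that it recovers Parisi's ground state. We
  derive their action at integer replica number and fixed nonsingular overlaps.
  We then prove the ground state correspondence by one change of variables,
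  under their low-temperature scaling and for any pattern of replica symmetry
  breaking. That the action at zero replicas gives the typical count is the
  replica postulate, which is proved neither there nor here.
\end{abstract}

\tableofcontents

\section{Introduction}

Since the work of Bray and Moore \cite{BM} and of Parisi \cite{Parisi}, counts
of metastable states have faced a basic test: the states must run out at the
equilibrium ground state energy. Monasson related the two calculations by a
Legendre transform \cite{Monasson}. For the Sherrington--Kirkpatrick model, this
relation was recovered from a direct count with the help of a supersymmetry
\cite{CGPM,ACGP}. For spherical models, Ros et al.\ replicated the Kac--Rice
formula \cite{Ros}, and Folena et al.\ computed its action for mixtures
\cite{Folena}.

Kent-Dobias and Kurchan \cite{KK} evaluated this action on three hierarchical
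matrices $C$, $R$ and $D$. Their main conclusion is that the resulting complexity
passes the test. If the low-temperature equilibrium has $k$ steps of replica
symmetry breaking ($k$RSB), then a $(k-1)$RSB saddle has zero complexity at the
ground state energy, and its parameters are limits of the equilibrium ones. The
same holds for full RSB. Their argument takes a Ward identity from an
approximate supersymmetry, uses the coupled saddle equations to make $R$
diagonal, and appeals to the dominance of minima to evaluate the Hessian term.
Kent-Dobias has since rederived the action in a superspace with four Grassmann
indices, in order to remove an assumption that Hessians and gradients at
different points are independent \cite{KD}.

Here we give a more direct proof. We substitute
\begin{equation}\label{eq:change}
  R=rI+\Gamma,\qquad D=\bh(rI+2\Gamma)+\Delta,
\end{equation}
where $\Gamma$ has zero diagonal and $\bh$ is conjugate to the energy. The
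determinant in the action then factors. At order zero in $\Gamma$ and $\Delta$
one finds the ground state functional. There is no term linear in $\Gamma$, and
the coefficient of $\Delta$ is the gradient of that same functional. Its minimizer
therefore solves all the saddle equations at once. We need no Grassmann variables
or Ward identities, we never write down the coupled equations, and finite and
full RSB are a single case. The action itself follows from splitting space into
the span of the replicas and its complement.

The proof has the following scope. The action is a theorem for integer replica
number $n$ and fixed positive definite overlap matrix. The correspondence is a
theorem about this action at $n=0$, under the low-temperature scaling used in
\cite{KK}. The identification of a hierarchical saddle at $n=0$ with the
quenched complexity is the ansatz of \cite{KK}, and we do not prove it.

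The model is defined in \S\ref{sec:model}, and \S\ref{sec:eq} collects what we
need from equilibrium. We derive the action in \S\ref{sec:complexity} and take
it to $n=0$ in \S\ref{sec:ansatz}. The correspondence is proved in
\S\ref{sec:diagonal}. A reader who accepts the action can skip
\S\ref{sec:complexity}, apart from the definition \eqref{eq:D}. In
\S\ref{sec:frsb} we read off the consequences for full RSB.

\section{The model}
\label{sec:model}

The energy is a centered Gaussian function of $\s\in\mathbb R^N$, studied on the
sphere $\|\s\|^2=N$, with
\begin{equation}
  \overline{H(\s)H(\s')}=Nf\Big(\frac{\s\cdot\s'}N\Big),\qquad
  f(q)=\frac12\sum_{p\geq1}a_pq^p .
\end{equation}
We assume $a_p\geq0$, $\sum_p2^pa_p<\infty$, and $a_p>0$ for some $p\geq3$. The
last condition excludes quadratic energies, which have no exponential number of
stationary points. A stationary point has \emph{energy} $E$ and \emph{stability}
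$\mu$ if
\begin{equation}\label{eq:stationary}
  H(\s)=NE,\qquad \partial H(\s)=-\mu\s .
\end{equation}
Its Hessian is the restriction of $\partial\partial H(\s)+\mu I$ to $\s^\perp$.
We fix $\mu$ directly, where \cite{KK} fix it through the trace of the Hessian.

\section{Equilibrium}
\label{sec:eq}

For a probability measure $\nu$ on $[0,1]$, write $x(q)=\nu([0,q])$ and
$\chi_\nu(q)=\int_q^1x(u)\,du$. Our input from equilibrium is the
Crisanti--Sommers formula \cite{CS,Talagrand,Chen}. With normalized measure on
the sphere, the limiting free energy density $F(\beta)$ satisfies
\begin{equation}\label{eq:CS}
  -F(\beta)=\min_\ell\frac12\left[f'(0)\ell(0)
  +\int_0^1\Big(f''\ell+\frac1\ell-\frac1{\beta(1-q)}\Big)dq\right],
\end{equation}
where $\ell$ is concave, nonincreasing, and equal to $\beta(1-q)$ near $q=1$.
The minimizer is $\lambda_\beta=\beta\chi_{\nu_\beta}$, with $\nu_\beta$ the
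Parisi measure. The ground state energy is $E_0=\lim_{\beta\to\infty}F(\beta)$.

We use the low-temperature scaling of \cite{KK} in the form
\begin{equation}\label{eq:scaling}
  \lambda_\beta\to\lambda=r+\bh\chi_\nu\quad\text{pointwise on }[0,1),
  \qquad 0<r,\bh<\infty .
\end{equation}
For instance, in a $k$RSB phase $\nu_\beta$ gives weight $x_{i+1}-x_i$ to $q_i$
for $0\leq i\leq k$, where $x_0=0$ and $x_{k+1}=1$. For $q\leq q_k$ we have
$\lambda_\beta(q)=\beta(1-q_k)+\beta\int_q^{q_k}\nu_\beta([0,u])\,du$. Hence
the existence of the limits
\begin{equation}\label{eq:map}
  \bh=\lim\beta x_k,\qquad r=\lim\beta(1-q_k),\qquad
  \tilde x_i=\lim\frac{x_i}{x_k},\qquad c_i=\lim q_i,
\end{equation}
with $r,\bh>0$, gives \eqref{eq:scaling} with
$\nu=\sum_{i=0}^{k-1}(\tilde x_{i+1}-\tilde x_i)\delta_{c_i}$. The last atom has
become the constant $r$, so $\nu$ has one step fewer.

For continuous, concave, nonincreasing $\ell>0$ on $[0,1]$, define
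\begin{equation}
  \Phi(\ell)=\frac12\left[f'(0)\ell(0)+\int_0^1\Big(f''\ell+\frac1\ell\Big)dq\right].
\end{equation}
The trial function $\min\{\ell,\beta(1-q)\}$ in \eqref{eq:CS} shows that
$-F(\beta)\leq\Phi(\ell)$. The integrand in \eqref{eq:CS} is nonnegative, so
Fatou's lemma gives $\Phi(\lambda)\leq-E_0$. Thus
\begin{equation}\label{eq:E0}
  -E_0=\Phi(\lambda)=\min\Phi .
\end{equation}
This variational principle and the optimality conditions that follow are due to
Chen and Sen \cite{ChenSen} and Jagannath and Tobasco \cite{JT}. We include the
short derivation. Set
\begin{equation}
  g(q)=f'(q)-\int_0^q\frac{du}{\lambda(u)^2},\qquad \gamma(q)=\int_q^1g(u)\,du .
\end{equation}
Integration by parts gives
$2\,\delta\Phi=g(1)\,\delta\lambda(1)-\int_0^1g\,\delta\lambda'\,dq$. Varying $r$
shows that $g(1)=0$. Adding a small atom at $q$ to $\bh\nu$ shows that
$\gamma(q)\geq0$. Varying $\bh$ shows that $\int\gamma\,d\nu=0$.

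So $\gamma$ attains its minimum, zero, on $\supp\nu$, and $g=-\gamma'$ vanishes
on $\supp\nu\cap(0,1)$. If $0\in\supp\nu$, then
$0\leq\gamma'(0)=-f'(0)\leq0$, so $g(0)=0$ too. Finally, $\gamma\geq0$ and
$\gamma(1)=\gamma'(1)=0$ force $\gamma''(1)=r^{-2}-f''(1)\geq0$. In summary,
\begin{equation}\label{eq:optimal}
  g=0\ \text{ on }\ \supp\nu\cup\{1\},\qquad r^2f''(1)\leq1 .
\end{equation}

\section{Landscape complexity}
\label{sec:complexity}

\subsection{The replicated problem}

Fix an integer $n\geq1$ and a positive definite $n\times n$ matrix $C$ with unit
diagonal. Let $\mathcal N_n(C,E,\mu)$ be the mean number of $n$-tuples of
stationary points per unit of overlaps, energies and stabilities, evaluated
where $\s_a\cdot\s_b=NC_{ab}$ and every $\s_a$ obeys \eqref{eq:stationary}. In a
pure model of degree $p$ one has $\mu=-pE$. In that case we impose this relation
and omit the energies as separate variables.

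The Kac--Rice formula \cite[Ch.~6]{AW} reads
\begin{equation}\label{eq:KR}
  \mathcal N_n=e^{o(N)}\,\big[(2\pi e)^n\det C\big]^{N/2}\;p_N\;
  \mathbb E\prod_{a=1}^n|\det\Hess H(\s_a)| .
\end{equation}
The power of the bracket is the volume of tuples with overlap $C$. The factor
$p_N$ is the Gaussian density of all the $H(\s_a)$ and $\partial H(\s_a)$ at the
values \eqref{eq:stationary}, and $\mathbb E$ is the average conditioned on
these values.

Let $V$ be the span of the $\s_a$. For $\mathbf v\in V$ and
$\mathbf u\in V^\perp$, expand
\begin{equation}
  H(\mathbf v+\mathbf u)=H(\mathbf v)+\sum_{i=1}^{N-n}u_ih_i(\mathbf v)
  +\tfrac12\mathbf u\cdot W(\mathbf v)\mathbf u+\cdots .
\end{equation}
Expanding the covariance in powers of $\mathbf u\cdot\mathbf u'$ shows that
$H|_V,h_1,\ldots,h_{N-n}$ and $W$ are independent. Each $h_i$ has covariance
$f'(\mathbf v\cdot\mathbf v'/N)$, and $W(\s_a)$ is a GOE matrix with
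$\overline{W_{ij}^2}=(1+\delta_{ij})f''(1)/N$. As functions of
$\mathbf v/\sqrt N$, the fields $H|_V/\sqrt N$ and $h_i$ have laws that do not
depend on $N$. The conditions \eqref{eq:stationary} constrain $H|_V$ and set
$h_i(\s_a)=0$. They do not involve $W$.

To check nondegeneracy, write $\mathbf v=\sum_ay_a\s_a$ and choose $p\geq3$ with
$a_p>0$. The degree $p$ part of $H|_V$ is a form in $y$ with nondegenerate
Gaussian coefficients. The variables $\s_b\cdot\partial H(\s_a)$ pick out the
distinct monomials $y_a^{p-1}y_b$, so they are nondegenerate. If a second degree
$p'$ is present, $H(\s_a)-\s_a\cdot\partial H(\s_a)/p$ contains no degree $p$
part and picks out $y_a^{p'}$, so the energies may be added to the list.
Likewise, the values $h_i(\s_b)$ and the derivatives of $h_i$ at $\s_a$ along
$\s_b$, $b\neq a$, pick out the distinct monomials $y_b^{p-1}$ and
$y_a^{p-2}y_b$. For each fixed $a$ they are jointly nondegenerate.

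\subsection{The Hessian factors}

Let $\rho$ be the semicircle density of radius $\mu_m=2\sqrt{f''(1)}$, and put
\begin{equation}\label{eq:D}
  \mathcal D(\mu)=1+\int\rho(w)\ln|w+\mu|\,dw .
\end{equation}
The constant $1$ matches the closed form used in \cite{KK}. We show that the
last factor of \eqref{eq:KR} is $e^{nN(\mathcal D-1)+o(N)}$. Treating the
conditioning as a finite rank perturbation follows \cite{Subag,Ros}, and the use
of concentration for products of determinants follows \cite{BBM}.

By the inequalities of Jensen and H\"older, the logarithm of that factor lies
between $\sum_a\mathbb E\ln|\det\Hess H(\s_a)|$ and
$\frac1n\sum_a\ln\mathbb E|\det\Hess H(\s_a)|^n$. It is therefore enough to study
one Hessian. On $(V\cap\s_a^\perp)\oplus V^\perp$ it is
\begin{equation}
  M=\begin{bmatrix}A&B^T\\B&W+\mu I\end{bmatrix}.
\end{equation}
After conditioning, $A$, $B$ and $W$ are independent. The block $A$ has size
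$n-1$, with bounded mean and variance. The rows of $B$ are independent centered
Gaussian vectors, whose covariance is $1/N$ times a fixed positive definite
matrix.

For the upper bound, use $\ln|\det M|\leq T=\frac12\Tr\ln(M^2+\delta^2I)$. The
function $T$ is Lipschitz in the Frobenius norm with constant $\sqrt N/2\delta$.
Conditioning does not increase the covariance of $M$, which is thus at most
$2f''(1)/N$. Gaussian concentration gives
$\ln\mathbb Ee^{nT}\leq n\,\mathbb ET+n^2f''(1)/4\delta^2$. Setting $A$ and $B$
to zero changes $\mathbb ET$ by $O(\sqrt N)$. By the semicircle law,
$\mathbb ET/N\to\mathcal D-1$ as $N\to\infty$ and then $\delta\to0$.

For the lower bound, diagonalize $W$, which leaves the law of $B$ unchanged.
Then $\det M$ is quadratic in $B_{11}$. Its leading coefficient is $-\det M'$,
where $M'$ omits the two rows and columns containing $B_{11}$. Given the other
entries, $B_{11}$ is Gaussian with variance of order $1/N$. For a real Gaussian
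$Z$ and any $z\in\mathbb C$ one has
$\mathbb E\ln|Z-z|\geq\mathbb E\ln|Z-\mathbb EZ|$. Factoring the quadratic
therefore gives $\mathbb E\ln|\det M|\geq\mathbb E\ln|\det M'|-O(\ln N)$. After
$n-1$ such steps, only $W+\mu I$ remains, less $n-1$ of its eigenvalues. Since
$\mathbb E\|W\|$ is bounded,
\begin{equation}
  \mathbb E\ln|\det M|\geq\mathbb E\ln|\det(W+\mu I)|-O(\ln N)=N(\mathcal D-1)+o(N).
\end{equation}
The last step uses the semicircle law and the fact that the mean spectral
density of the GOE is bounded uniformly in $N$ \cite[Theorem~1]{APSSS}.

\subsection{The gradient factors}

The density $p_N$ is a product of two parts. The conditions $h_i(\s_a)=0$ give
$[(2\pi)^n\det f'(C)]^{-(N-n)/2}$, where $f$ and its derivatives act on matrices
entry by entry. The rest is the density of a Gaussian vector $Y$ of fixed
dimension, with entries $H(\s_a)$ and $\s_b\cdot\partial H(\s_a)$. Up to a power
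of $N$, its value at $Y_*$ is
$\exp\min_\theta[\theta\cdot Y_*+\frac12\operatorname{Var}(\theta\cdot Y)]$.

Every linear form $\theta\cdot Y$ can be written as
$\sum_a[\bh_aH(\s_a)+\mathbf v_a\cdot\partial H(\s_a)]$ with $\mathbf v_a\in V$.
Put $R_{ab}=\mathbf v_a\cdot\s_b/N$, so that
$\mathbf v_a\cdot\mathbf v_b/N=(RC^{-1}R^T)_{ab}$. The quantity to be minimized
is then $N$ times
\begin{equation}
  E\sum_a\bh_a-\mu\Tr R+\frac12\sum_{ab}\Big[\bh_a\bh_bf(C_{ab})
  +\big(2\bh_bR_{ab}+(RC^{-1}R^T)_{ab}\big)f'(C_{ab})+R_{ab}R_{ba}f''(C_{ab})\Big].
\end{equation}
The other factors of \eqref{eq:KR} add
$n\mathcal D+\frac12[\ln\det C-\ln\det f'(C)-n]$ to the rate. Now use
$-\ln\det f'(C)-n=\max_{K>0}[\ln\det K-\Tr f'(C)K]$, and write $K=D+RC^{-1}R^T$.
This proves the following.

\medskip\noindent\textbf{(I)}
\emph{For each integer $n\geq1$ and each positive definite $C$ with unit
diagonal, $\lim_{N\to\infty}\frac1N\ln\mathcal N_n=\min_{\bh,R}\max_DS_n$, where
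$D$ is symmetric with $D+RC^{-1}R^T>0$ and}
\begin{equation}\label{eq:Sn}
\begin{aligned}
  S_n={}&n\mathcal D(\mu)+E\sum_a\bh_a-\mu\Tr R+\frac12\ln\det\big[C(D+RC^{-1}R^T)\big]\\
  &+\frac12\sum_{ab}\Big[\bh_a\bh_bf(C_{ab})+(2\bh_bR_{ab}-D_{ab})f'(C_{ab})
  +R_{ab}R_{ba}f''(C_{ab})\Big].
\end{aligned}
\end{equation}

\section{Replica ansatz}
\label{sec:ansatz}

The ansatz of \cite{KK} sets $\bh_a=\bh$, takes $C$, $R$ and $D$ hierarchical,
and sends $n\to0$ in $S_n/n$. At $n=0$, a hierarchical matrix $A$ consists of a
diagonal entry $a_d$ and a function $a(t)$ on $[0,1]$. The function lists the
off-diagonal entries, and a probability measure $\nu$ gives their weights. We
write $\tr A$, $\tot A$ and $\tr\ln A$ for the limits of $\frac1n\Tr A$,
$\frac1n\sum_{ab}A_{ab}$ and $\frac1n\ln\det A$, and $\odot$ for the entrywise
product.

Appendix~\ref{sec:dict} gives the definitions and checks the familiar rules. The
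matrices form a commutative algebra, with $\tr A=a_d$ and
$\tot(A\odot B)=\tr AB$. For positive $A$, $B$ and small $X$,
\begin{equation}\label{eq:rules}
  \tr\ln AB=\tr\ln A+\tr\ln B,\qquad \tr\ln(I+X)=\tr X+O(\|X\|^2).
\end{equation}
In this notation \eqref{eq:Sn} becomes the action of \cite{KK},
\begin{equation}\label{eq:S}
\begin{aligned}
  S={}&\mathcal D(\mu)+\bh E-\mu\tr R+\tfrac12\tr\ln(CD+R^2)\\
  &+\tfrac12\tot\big[\bh^2f(C)+(2\bh R-D)\odot f'(C)+R\odot R\odot f''(C)\big],
\end{aligned}
\end{equation}
with $c_d=1$. A \emph{saddle} is a point where $S$ has zero derivative along
every differentiable curve of parameters $(\bh,C,R,D,\nu)$ passing through it.
At finite RSB, varying $\nu$ includes varying the block sizes. The replica
prediction for the complexity $\Sigma(E,\mu)$ is the value of $S$ at a saddle.

\section{Diagonal solution}
\label{sec:diagonal}

Make the smooth, invertible change of variables \eqref{eq:change}, and put
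$\Lambda=rI+\bh C$. Assume that $r,\bh>0$ and that $\Lambda$ is positive. Then
\begin{equation}\label{eq:factor}
  2\bh R-D=\bh rI-\Delta,\qquad
  CD+R^2=r\Lambda\Big[I+\frac2r\Gamma+(r\Lambda)^{-1}(C\Delta+\Gamma^2)\Big].
\end{equation}
Insert this in \eqref{eq:S} and apply \eqref{eq:rules}. Because $\Gamma$ has zero
diagonal, $\tr\Gamma=0$ and $R\odot R=r^2I+\Gamma\odot\Gamma$. So no term is
linear in $\Gamma$, and locally uniformly in the other parameters
\begin{equation}\label{eq:key}
  \boxed{\;S=U+\bh\,(E+\mathcal P)-\tfrac12\tr G\Delta
  +O\big(\|\Gamma\|^2+\|\Delta\|^2\big)\;}
\end{equation}
where
\begin{align}
  U&=\mathcal D(\mu)-\mu r+\tfrac12r^2f''(1)+\ln r,\\
  \mathcal P&=\tfrac12\big[rf'(1)+\bh\tot f(C)+\bh^{-1}\tr\ln(\Lambda/r)\big],\\
  G&=f'(C)-C(r\Lambda)^{-1}=f'(C)+\bh^{-1}\big(\Lambda^{-1}-r^{-1}I\big).
\end{align}
The matrix $G$ is also the gradient of $\mathcal P$. Indeed, at fixed $\bh$ and
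$\nu$ we have $\delta\Lambda=\delta r\,I+\bh\,\delta C$ and
$\delta r=\tr\delta\Lambda$, so
\begin{equation}\label{eq:gradient}
  2\,\delta\mathcal P=\tr\big[f'(C)\,\delta\Lambda\big]
  +\bh^{-1}\tr\big[(\Lambda^{-1}-r^{-1}I)\,\delta\Lambda\big]=\tr G\,\delta\Lambda .
\end{equation}
At $\Gamma=\Delta=0$, the equation for $\Gamma$ thus holds identically. The
equation for $\Delta$ is $G=0$, meaning that $G$ vanishes on the diagonal and on
$\supp\nu$. This implies the equation for $C$. It also reduces the equation for
$r$ to $\partial U/\partial r=0$, or $\mu=r^{-1}+rf''(1)$.

At this value of $\mu$ the term $U$ vanishes, provided that
$\kappa=r\sqrt{f''(1)}\leq1$. To see this, put $w=\mu_m\cos\varphi$ in
\eqref{eq:D}. Then $\rho$ becomes the measure $(1-\cos2\varphi)\,d\varphi/\pi$ on
$[0,\pi]$, and
\begin{equation}
  \ln(w+\mu)=\ln\frac{|1+\kappa e^{i\varphi}|^2}r
  =-\ln r+2\kappa\cos\varphi-\kappa^2\cos2\varphi+\cdots .
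\end{equation}
By orthogonality $\mathcal D=1-\ln r+\kappa^2/2$. Since $\mu r=1+\kappa^2$, we get
$U=0$. Differentiating in $r$ gives $\mathcal D'(\mu)=r$, which extends to
$\kappa=1$ because $\mathcal D'$ is continuous. We have found the saddles that
\cite{KK} call supersymmetric.

\medskip\noindent\textbf{(II)}
\emph{Let $r,\bh>0$ and let $\Lambda$ be positive. The point $R=rI$, $D=\bh rI$
is a saddle if and only if $\mathcal P$ is stationary in $\nu$ and}
\begin{equation}
  G=0,\qquad \mu=\frac1r+rf''(1),\qquad
  E=-\mathcal P-\bh\frac{\partial\mathcal P}{\partial\bh}.
\end{equation}
\emph{If also $r^2f''(1)\leq1$, then $S=\bh(E+\mathcal P)$ and
$\partial S/\partial\mu=0$ at this saddle.}
\medskip

Now label the entries of $C$ by their values, so that $c(t)=t$ and $\nu$ is the
distribution of overlaps. By \eqref{eq:eigen}, the eigenvalues of $\Lambda$ are
$\lambda=r+\bh\chi_\nu$, and $\bh\tot f(C)=-\int_0^1f'\lambda'\,dq$. By
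\eqref{eq:logdet}, $\tr\ln(\Lambda/r)=\bh\int_0^1dq/\lambda$. One integration by
parts identifies $\mathcal P$, and \eqref{eq:inverse} identifies $G$:
\begin{equation}\label{eq:identify}
  \mathcal P=\Phi(r+\bh\chi_\nu),\qquad G=\big(g(1),\,g(t)\big).
\end{equation}
These identities hold for every $r,\bh>0$ and every $\nu$.

Take the equilibrium values from \eqref{eq:scaling}. They minimize $\Phi$, so
$\mathcal P=-E_0$, and $\mathcal P$ is stationary in both $\nu$ and $\bh$. By
\eqref{eq:optimal}, $G=0$ and $r^2f''(1)\leq1$. All the conditions of (II)
therefore hold at $E=E_0$, where $S=\bh(E_0+\mathcal P)=0$. This is the main
result.

\medskip\noindent\textbf{(III)}
\emph{Suppose that the equilibrium solution has the scaling \eqref{eq:scaling}.
At the ground state energy $E_0$ and the stability $\mu_0=r^{-1}+rf''(1)$, the
action \eqref{eq:S} has a saddle with}
\begin{equation}
  S=0,\qquad\frac{\partial S}{\partial\mu}=0,\qquad R=rI,\qquad D=\bh rI,
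\end{equation}
\emph{at which the entries of $C$ have distribution $\nu$. In particular, a
$k$RSB equilibrium with the limits \eqref{eq:map} gives a $(k-1)$RSB saddle with
overlaps $c_i$, block sizes $\tilde x_i$, $r_d=r$ and $d_d=\bh r$.}
\medskip

The same identities single out this saddle. Consider any saddle of type (II)
with $c(t)=t$, $r^2f''(1)\leq1$ and $S=0$. Its energy is
$E=-\Phi(r+\bh\chi_\nu)\leq E_0$. Since $\Phi$ is strictly convex, equality holds
only when $r+\bh\chi_\nu$ is the equilibrium function $\lambda$. Within this
family, a saddle with too few steps to represent $\lambda$ places the ground
state strictly too low.

\section{Full replica symmetry breaking}
\label{sec:frsb}

No step above required $\nu$ to be atomic, so (III) already covers full RSB.
Suppose that $\supp\nu$ accumulates at $1$. Then $\gamma$ vanishes along a
sequence increasing to $1$, which forces $\gamma''(1)=0$. Hence
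$r=f''(1)^{-1/2}$ and $\mu_0=\mu_m$: \emph{when the overlaps accumulate at one,
the ground state saddle is marginal.}

The explicit case in \cite{KK} has $f'(0)=0$, with $(f'')^{-1/2}$ finite and
concave on $[0,1]$. Then $\lambda=(f'')^{-1/2}$ is admissible and minimizes the
integrand of $\Phi$ at every point. The functions $\lambda_\beta$ always converge
on $[0,1)$ to the minimizer of $\Phi$ \cite[Theorem~1]{ChenSen}, so
\eqref{eq:scaling} holds with
\begin{equation}
  r=\frac1{\sqrt{f''(1)}},\qquad \bh=\frac{f'''(1)}{2f''(1)^{3/2}},\qquad
  x(q)=\frac{f'''(q)}{2\bh f''(q)^{3/2}},\qquad E_0=-\int_0^1\sqrt{f''(q)}\,dq .
\end{equation}
For $f(q)=\frac12(q^2+\frac1{16}q^4)$ this gives $E_0=-1.05938\ldots$, in
agreement with \cite{KK}.

\section{Conclusion}

The Kac--Rice action recovers Parisi's ground state because of the factorization
\eqref{eq:factor}. Near diagonal $R$ and $D$, the action is the equilibrium
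functional together with a Lagrange multiplier $\Delta$ for that functional's own
stationarity equation. Minimality in equilibrium then supplies both the equations
for the block sizes and the inequality $r^2f''(1)\leq1$ that cancels the Hessian
term.

Some neighboring statements are known without replicas, such as Sellke's
description of the Hessian at approximate ground states \cite{Sellke}. To our
knowledge, it remains open to prove that a saddle of \eqref{eq:S} gives the
typical number of stationary points at general $E$ and $\mu$.

\appendix

\section{Hierarchical matrices at $n=0$}
\label{sec:dict}

This is Parisi's algebra \cite{MP}, written so that one notation covers all
patterns of RSB. Fix a probability measure $\nu$ on $[0,1]$ with distribution
function $x$, and let $\langle a\rangle=\int a\,d\nu$. A matrix is a pair
$A=(a_d,a)$ with $a$ Lipschitz, and $\|A\|=|a_d|+|a(0)|+\|a'\|_\infty$. The
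identity is $I=(1,0)$. We set $\tr A=a_d$ and $\tot A=a_d-\langle a\rangle$. The
product $AB=(m_d,m)$ is
\begin{equation}
\begin{aligned}
  m_d&=a_db_d-\langle ab\rangle,\\
  m(t)&=a(t)\tot B+b(t)\tot A-\int_{[0,t]}\big(a(t)-a(u)\big)\big(b(t)-b(u)\big)\,\nu(du).
\end{aligned}
\end{equation}
The first line says that $\tr AB=\tot(A\odot B)$. Lebesgue measure gives the
usual continuous parameterization. A measure with $k+1$ atoms of weights
$x_{i+1}-x_i$ gives $k$RSB.

The eigenvalues of $A$ are the values of
\begin{equation}\label{eq:eigen}
  e_A(t)=a_d-a(1)+\int_t^1x(u)a'(u)\,du
  =\tot A-\int_{[0,t]}\big(a(t)-a(u)\big)\,\nu(du).
\end{equation}
We call $A$ positive if $e_A>0$ on $[0,1]$. The product formula gives
\begin{equation}\label{eq:leibniz}
  m(0)=a(0)e_B(0)+b(0)e_A(0),\qquad m'=a'e_B+b'e_A,\qquad e_{AB}=e_Ae_B .
\end{equation}
For the last identity, both sides have derivative $-xm'$ and take the value
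$(a_d-a(1))(b_d-b(1))$ at $t=1$. A matrix is determined by $a(0)$, $a'$ and
$e_A(1)$, so \eqref{eq:leibniz} shows that the product is commutative and
associative. It also shows that a positive $A$ has the inverse $(b_d,b)$ given by
\begin{equation}\label{eq:inverse}
  b(t)=-\frac{a(0)}{e_A(0)^2}-\int_0^t\frac{a'(u)}{e_A(u)^2}\,du,\qquad
  b_d=b(1)+\frac1{e_A(1)} .
\end{equation}

For positive $A$, set
\begin{equation}\label{eq:logdet}
  \tr\ln A=\ln e_A(1)+\frac{a(0)}{e_A(0)}+\int_0^1\frac{a'(t)}{e_A(t)}\,dt .
\end{equation}
At $k$RSB, let $a_j$ and $e_j$ be the values at the atoms. Integrating with
$e_A'=-xa'$ turns \eqref{eq:logdet} into the usual limit of $\frac1n\ln\det A$,
\begin{equation}
  \frac{a_0}{e_0}+\sum_{j=1}^k\frac1{x_j}\ln\frac{e_{j-1}}{e_j}+\ln e_k .
\end{equation}
The first rule in \eqref{eq:rules} follows by inserting \eqref{eq:leibniz} in
\eqref{eq:logdet}. The second follows by linearizing \eqref{eq:logdet} about $I$,
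since $e_A(1)+a(0)+\int_0^1a'=a_d$. Also $\tr\ln(rI)=\ln r$. All these operations
are smooth in the matrices and in $x$, with the supremum norm on $x$. This
justifies the differentiations and the uniform remainder in
\S\ref{sec:diagonal}.

\end{document}
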